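\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\title{A Short Proof that Minimum-Break Ranking-Fair Schedules Exist for $4k$ Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A single round robin schedule is \emph{ranking-fair} if every team alternates
between home and away when its opponents are listed by strength. Wessel, Hurkens
and Spieksma showed that, when the number of teams is a multiple of~4, there is
such a schedule with the minimum number of breaks. We give a short,
self-contained proof of their theorem. Merging the teams into pairs turns the
problem into one without a ranking and without breaks: find a double round robin
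in which each participant has one bye and otherwise alternates between home and
away. For an even number of participants, one can be written down and checked in
a few lines.
\end{abstract}

\setcounter{section}{-1}
\section{Prologue}
Eight rated chess players enter a round robin. Each wants to change color from
one day to the next as often as possible, and also to alternate colors down the
rating list. The organizer can serve them by thinking of players 1 and 2 as one
club, players 3 and 4 as another, and so on. Any two clubs then meet twice on
two boards, once with each color, and on a club's free day its two members play
each other. If every club alternates colors, both wishes are granted.

\section{Introduction}
A classical aim in round robin scheduling is to avoid \emph{breaks}, that is, two
home games or two away games in a row; see De Werra~\cite{dew} and the survey by
Rasmussen and Trick~\cite{rt}. Wessel, Hurkens and Spieksma~\cite{whs} added the
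requirement that venues alternate over the opponents in order of strength. Their
main result \cite[Theorem~4.3]{whs} says that for $n=4k$ teams this requirement
costs no extra breaks. Csat\'o et al.~\cite{cfh} have since examined empirically
whether the allocation of home games affects results in football.

The proof in~\cite{whs}, the only one we know of, specifies the round of every
game in a table defined by eight clauses. It then argues that the rows of the
table are permutations and, separately, locates the break of each of four classes
of teams. (All comparisons refer to the arXiv version; we have not consulted the
2026 journal version.) We replace this analysis by the following two steps.
\begin{itemize}
\item We reduce the problem for $2m$ teams to finding a double round robin for
$m$ participants with one bye each and no breaks (Lemma~\ref{lem:reduction}).
The ranking plays no further role, and no break ever has to be located.
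\item We construct such a double round robin for every even $m$
(Lemma~\ref{lem:drr}). Writing out the rounds of a participant shows at once that
it has no clash and that its venues alternate.
\end{itemize}
The complete proof is in Section~\ref{sec:4k} and uses no outside result.
Section~\ref{sec:4k2} shows that the method does not reach $n=4k+2$,
Section~\ref{sec:compare} relates it to earlier constructions, and
Section~\ref{sec:example} gives an example.

Several ingredients are borrowed. The parity rule for the venues and the pairing
of consecutive teams are from~\cite{whs}, and the timetable we end up with is
theirs up to relabeling; our contribution is the reduction and the simpler proof
it allows. Treating two teams as one ``super-team'' is a familiar device for the
traveling tournament problem (see, e.g., Zhao and Xiao~\cite{zx}). Computing the
round of a game from the sum of two labels is the idea behind the circle
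method~\cite{dew}. Schedules with one bye and no breaks were studied for single
round robins by Fron\v{c}ek and Meszka~\cite{fm}.

\section{Problem Description}
Let $n$ be even, and number the teams $1,\dots,n$ from strongest to weakest. A
\emph{schedule} gives each of the $\binom n2$ games a host and one of the rounds
$1,\dots,n-1$, so that every team plays exactly once per round. We write $H$ for
a home game and $A$ for an away game.

\begin{definition}
A schedule is \emph{ranking-fair} if the venues of each team alternate when its
games are sorted by the rank of the opponent.
\end{definition}

The \emph{home-away pattern} (HAP) of a team lists its venues by round. As
in~\cite{whs}, it is read circularly, so round~$1$ follows round~$n-1$, and a
\emph{break} consists of two equal neighboring letters. A circular word of odd
length cannot alternate, so every team has a break. A schedule in which every
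team has exactly one break is called \emph{single-break}; it therefore has the
minimum number of breaks.

Our proof uses one auxiliary notion. To keep the two settings apart, we speak of
participants here rather than teams.

\begin{definition}\label{def:drr}
An \emph{alternating double round robin} for $m\ge2$ participants is a timetable
with $2m-1$ rounds such that
\begin{itemize}
\item[(i)] each participant hosts each other participant exactly once;
\item[(ii)] each participant plays at most once per round, and hence has exactly
one free round, its \emph{bye};
\item[(iii)] the $2m-2$ venues of each participant alternate when read
circularly, skipping the bye.
\end{itemize}
\end{definition}

\section{Results}

\subsection{The Case $n=4k$}\label{sec:4k}
We begin with the reduction.

\begin{lemma}\label{lem:reduction}
If there is an alternating double round robin for $m$ participants, then there
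is a single-break, ranking-fair schedule for $n=2m$ teams.
\end{lemma}

\begin{proof}
For teams $i<j$, let $i$ be the host if $i+j$ is odd, and $j$ otherwise. Team~$i$
then meets $\dots,i-2,i-1,i+1,i+2,\dots$ at venues $\dots,H,A,H,A,\dots$, so any
schedule with these hosts is ranking-fair.

Label the participants $0,\dots,m-1$, and let participant~$a$ stand for the pair
of teams $P_a=\{2a+1,2a+2\}$. For $a<b$, the four games between $P_a$ and $P_b$
form two perfect matchings: the two games between teams of opposite parity, both
hosted by $P_a$, and the two games between teams of equal parity, both hosted by
$P_b$.

Now follow the $2m-1=n-1$ rounds of the double round robin. When a participant
hosts another, play the matching between their pairs that the first one hosts.
When a participant has its bye, play the game inside its pair. By (i) and (ii),
every game is played once and every team plays once per round.

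By (iii), the HAP of a team is an alternating circular word with one extra letter
inserted at the bye. This letter lies between an $H$ and an $A$, so it equals
exactly one of its neighbors. Hence the team has exactly one break.
\end{proof}

It remains to supply the double round robin.

\begin{lemma}\label{lem:drr}
For every $k\ge1$ there is an alternating double round robin for $m=2k$
participants.
\end{lemma}

\begin{proof}
Label the participants $0,\dots,m-1$ and count rounds modulo $2m-1=4k-1$. For
$a<b$, let
\begin{equation}\label{eq:rule}
\text{$b$ host $a$ in round $2(a+b)$}
\quad\text{and, if $a\ge1$,}\quad
\text{$a$ host $b$ in round $2(a+b)-1$.}
\end{equation}
This places all games except the home games of participant~$0$. Starting from
round $2a$, the $2m-1$ rounds of a participant $a\ge1$ read as follows (the second
or the last block may be empty):
\[
\begin{array}{l|c|c|c|c}
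\text{round} & 2a & 2a+1,\dots,4a-2 & 4a-1,\ 4a & 4a+1,\dots,2a+2m-2\\ \hline
\text{opponent} & 0 & 1,1,\dots,a-1,a-1 & \text{free} & a+1,a+1,\dots,m-1,m-1\\
\text{venue} & H & AH\cdots AH & & HA\cdots HA
\end{array}
\]
Only the away game against $0$ is missing. \emph{Whichever} of the two free rounds
we use for it, participant~$a$ has no clash and its venues are $HAHA\cdots HA$.
So (ii) and (iii) hold for $a$.

We use this freedom to make participant~$0$ alternate too: let
\begin{equation}\label{eq:zero}
\text{$0$ host $a$ in round $4a-1$ if $a<k$,}
\quad\text{and in round $4a\equiv4(a-k)+1$ if $a\ge k$.}
\end{equation}
These are the rounds $3,7,\dots,4k-5$ and $1,5,\dots,4k-3$, that is, each odd
round up to $4k-3$ once. By~\eqref{eq:rule}, participant~$0$ is away in the
rounds $2,4,\dots,4k-2$. So (ii) and (iii) hold for $0$ as well, and (i) holds
by construction.
\end{proof}

Together, the two lemmas give the theorem of Wessel, Hurkens and Spieksma.

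\begin{theorem}\label{thm:main}
For every $k\ge1$ there is a ranking-fair schedule for $n=4k$ teams that is
single-break, and thus has the minimum number of breaks.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:reduction} to the double round robin of Lemma~\ref{lem:drr}.
\end{proof}

The schedule is also optimal if HAPs are not read circularly. Participants $0$
and $k$ have their byes in round $n-1$, and $0$ hosts $k$ in round~$1$. The breaks
of teams $1$ and $2k+2$ therefore fall between rounds $n-1$ and $1$, which leaves
$n-2$ breaks. This meets De Werra's lower bound~\cite{dew}: only two patterns have
no break, and teams with equal patterns cannot meet.

\subsection{The Case $n=4k+2$}\label{sec:4k2}
Here the number of pairs is odd, and the reduction cannot be applied.

\begin{lemma}
For odd $m\ge3$ there is no alternating double round robin for $m$ participants.
\end{lemma}

\begin{proof}
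An even number of participants play in each round, so each of the $2m-1$ rounds
contains a bye. But there are only $m<2m-1$ byes.
\end{proof}

This is the parity argument for the ``silver matrices'' of~\cite{imo}. It limits
our method only. According to~\cite{whs}, single-break, ranking-fair schedules do
not exist for $n=6,10,14$, while an integer program finds them for
$n=18,22,\dots,98$. We add nothing to these results.

\section{Relation to Earlier Constructions}\label{sec:compare}
The remarks in this section are not needed for Theorem~\ref{thm:main}.

The rules \eqref{eq:rule} and \eqref{eq:zero} interleave two standard single round
robins, as one sees by reducing the round numbers modulo $2m-1$. In round $2t-1$,
for $1\le t\le m-1$, distinct participants $a,b\ge1$ meet when
$a+b\equiv t\pmod{m-1}$, and $0$ meets the participant $a\ge1$ with
$2a\equiv t\pmod{m-1}$. This is the circle method. In round $2t$, for
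$0\le t\le m-1$, distinct participants $a,b$ meet when $a+b\equiv t\pmod m$, which
gives everyone one bye.

If teams $i$ and $j$ meet in round $r$ of our schedule, then the table $S$
of~\cite{whs} has $S(n+1-i,n+1-j)\equiv r+3\pmod{n-1}$. The case distinction at
$n/2$ in that table corresponds to the choice in~\eqref{eq:zero}, where it matters
for participant~$0$ alone. The distinction between odd and even teams is absorbed
by Lemma~\ref{lem:reduction}.

\section{An Example}\label{sec:example}
Table~\ref{tab:eight} shows the outcome for the eight players of the prologue.
Participant~$1$, for instance, has the pattern $AHA{*}HAH$, where $*$ is the bye.
Its teams $3$ and $4$ fill in the bye with $H$ and $A$, which gives the
single-break patterns $AHAHHAH$ and $AHAAHAH$.

\begin{table}[ht]
\centering
\caption{The construction for $m=4$ and $n=8$, with the host of each game on the
left.}\label{tab:eight}
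\medskip
\begin{tabular}{c|cc|c|cccc}
\toprule
Round & \multicolumn{2}{c|}{Participants} & Byes & \multicolumn{4}{c}{Teams}\\
\midrule
1 & 0--2 & 3--1 &      & 1--6 & 2--5 & 7--3 & 8--4\\
2 & 1--0 & 2--3 &      & 3--1 & 4--2 & 5--8 & 6--7\\
3 & 0--1 & 3--2 &      & 1--4 & 2--3 & 7--5 & 8--6\\
4 & 2--0 &      & 1, 3 & 5--1 & 6--2 & 3--4 & 7--8\\
5 & 0--3 & 1--2 &      & 1--8 & 2--7 & 3--6 & 4--5\\
6 & 3--0 & 2--1 &      & 7--1 & 8--2 & 5--3 & 6--4\\
7 & 1--3 &      & 0, 2 & 3--8 & 4--7 & 1--2 & 5--6\\
\bottomrule
\end{tabular}
\end{table}

\begin{thebibliography}{9}

\bibitem{cfh}
L.~Csat\'o, D.~I. F\H{u}r\'esz and Z.~Havran.
On the fairness of single round-robin tournaments: Evidence from European
football. arXiv:2610.21296, 2026.

\bibitem{dew}
D.~de Werra.
Scheduling in sports.
In P.~Hansen, editor, \emph{Studies on Graphs and Discrete Programming},
pages 381--395. North-Holland, 1981.

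\bibitem{fm}
D.~Fron\v{c}ek and M.~Meszka.
Round robin tournaments with one bye and no breaks in home-away patterns are
unique. In \emph{Multidisciplinary Scheduling: Theory and Applications},
pages 331--340. Springer, 2005.

\bibitem{imo}
38th International Mathematical Olympiad, Problem~4. Mar del Plata, 1997.

\bibitem{rt}
R.~V. Rasmussen and M.~A. Trick.
Round robin scheduling -- a survey.
\emph{European Journal of Operational Research}, 188(3):617--636, 2008.

\bibitem{whs}
S.~Wessel, C.~Hurkens and F.~Spieksma.
Fair schedules for single round robin tournaments with ranked participants.
arXiv:2502.04159, 2025.

\bibitem{zx}
J.~Zhao and M.~Xiao.
Practical algorithms with guaranteed approximation ratio for TTP with maximum
tour length two. arXiv:2212.12240.

\end{thebibliography}

\end{document}
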